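# Any Activation, Any Weights: The Law of Robustness for Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubeck, Li and Nagaraj (2021) conjectured that a two-layer network with $k$ neurons which fits $n$ randomly labeled points on the sphere $\mathbb S^{d-1}$ has Lipschitz constant $\Omega(\sqrt{n/k})$, whatever its weights and whatever its Lipschitz activation. Up to logarithms, this is known for polynomially bounded weights and for piecewise-linear activations. Without either restriction it was known only for $k\le3$ or $n\lesssim d$. We prove the lower bound $c\sqrt{n/(k\log(2+kd/n))}$ for all $n$, $d$ and $k$. The weights are unrestricted, and each neuron may use its own continuous activation, chosen after seeing the data. This establishes the conjecture as stated when $k=O(n/d)$, when $d$ is bounded, and when $k$ is bounded. In all other cases it establishes it up to a factor $O(\sqrt{\log\min\{k,d\}})$. The proof counts parameters one scale at a time. At resolution $1/r$ the network has $O(kdr)$ parameters, but each is worth only $r^{-2}$ of a parameter at unit resolution.

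## 1 Introduction

A two-layer network can fit $n$ random labels in dimension $d$ with about $n/d$ neurons (Baum, 1988). Fitting them with a function that is stable under small input perturbations appears to take many more. Bubeck et al. (2021) proposed an exact form of this trade-off.

**Conjecture 1.1** (Bubeck et al., 2021, Conjecture 1). *Let $\psi:\mathbb R\to\mathbb R$ be Lipschitz. Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S^{d-1}$, with independent uniform labels $y_i\in\{\pm1\}$. With high probability, every network*
$$f(x)=\sum_{j=1}^k a_j\,\psi(\langle w_j,x\rangle+b_j)$$
*with $f(x_i)=y_i$ for all $i$ has Lipschitz constant at least $c\sqrt{n/k}$ on the sphere.*

Existing proofs restrict one of three things:

1. *The weights.* Bubeck and Sellke (2023) prove the bound up to logarithms when all parameters have polynomial size.
2. *The activation.* Shmalo (2026) allows arbitrary weights for continuous piecewise-linear $\psi$, losing one logarithmic factor. Bubeck et al. (2021) treat polynomials of degree $s$ when $n\approx d^s$.
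3. *The size.* For general $\psi$, projecting onto the span of the weights handles $n\lesssim d$ (Bubeck et al., 2021). It also handles widths up to three, under conditions on the dimension (Shmalo, 2026).

These restrictions address a real difficulty: in general, the number of parameters says nothing about capacity. If $\psi$ is $2\sin t$ clipped to $[-1,1]$, then by Kronecker's theorem a *single* neuron almost surely fits all $n$ labels. There is even an analytic sigmoid for which $3k$ neurons approximate every sum of $k$ continuous ridge functions arbitrarily well (Maiorov and Pinkus, 1999). Large biases can thus encode an arbitrary univariate function in each direction. Nor can one control the neurons individually, since huge terms may cancel on the sphere and leave a smooth sum.

A proof of Conjecture 1.1 must therefore handle an infinite-dimensional class, using only the smoothness of the sum. We give an argument that does so.

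## 2 Related Work

**Laws of robustness.** Bubeck and Sellke (2023) combine isoperimetry with a union bound over a net of the parameter space. They also show that their bound on the weights cannot be dropped for three-layer networks. Later work changes the distributional assumptions (Wu et al., 2023; Peter, 2026) or asks when overparameterization suffices for robustness (Bombari et al., 2023). The closest work to ours is Shmalo (2026), described above. Bubeck et al. (2021) also ask whether data-dependent activations could change the conclusion of their conjectures. Our lower bound covers such activations.

**Concentration by interpolation.** The Maurey–Pisier argument (Pisier, 1986) bounds the fluctuations of a vector-valued function of a Gaussian by rotating the input into an independent copy. Lemma 5.4 is a spherical version with an arbitrary rotation angle.

**Entropy of algebraic families.** The sign-pattern bound of Warren (1968) is a standard route to capacity estimates that ignore the size of the weights (Goldberg and Jerrum, 1995). Lemma 5.3 combines it with the random extraction argument of Dudley (1978), applied to random hyperplanes.

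**Approximation on the sphere.** Newman and Shapiro (1964) showed that polynomials of degree $m$ approximate 1-Lipschitz functions on $\mathbb S^{d-1}$ to within $O(d/m)$. We obtain this rate from a classical Jackson kernel and include the computation.

## 3 Contributions

- We prove a law of robustness for two-layer networks with arbitrary weights and arbitrary continuous activations. It applies to any fit below the noise level (Theorem 5.5).
- We deduce Conjecture 1.1 with no logarithmic loss whenever one of $k$, $d$ and $kd/n$ is bounded (Corollary 5.6). In particular, an interpolating network of width $O(n/d)$ has Lipschitz constant $\Omega(\sqrt d)$, whatever its activation.
- We bound the Rademacher complexity of Lipschitz sums of $k$ ridge functions (Theorem 5.7). The bound involves no norm of the weights and no property of individual neurons.

## 4 Informally Stated Results & Implications

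Section 5 contains the precise statements, and the appendices contain the proofs. For comparison, we first recall what parameter counting gives.

**Theorem 4.1** (Bubeck and Sellke, 2023, informal). *Consider a class with a Lipschitz parametrization by $p$ numbers of polynomial size. For isoperimetric covariates, with high probability, each member that fits $n$ samples to $\epsilon$ below the noise level has Lipschitz constant $\widetilde\Omega(\epsilon\sqrt{nd/p})$.*

A two-layer network has $p\approx kd$. We obtain the same conclusion with no assumption on the parametrization.

**Theorem 4.2** (Informal). *For covariates uniform on the sphere, with high probability, each function $f(x)=\sum_{j\le k}g_j(\langle w_j,x\rangle)$ that fits $n$ samples to $\epsilon$ below the noise level satisfies*
$$\operatorname{Lip}(f)\ \ge\ c\,\epsilon\sqrt{\frac{n}{k\log(2+kd/n)}}.$$
*Here $g_1,\dots,g_k$ are arbitrary continuous functions.*

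Periodic or learned activations can reduce the width needed for interpolation to one. For interpolation with a bounded Lipschitz constant, they cannot reduce it below order $n/\log d$.

### 4.1 Interpretation of the bound

Average an $L$-Lipschitz network over distances of order $1/r$. With a suitable kernel, the result is again an $L$-Lipschitz sum of $k$ ridge functions, and its profiles are polynomials of degree at most $dr$. It therefore has $O(kdr)$ parameters. Averaging is linear, so all cancellations between neurons are preserved.

To preserve the fit we need $r\approx L$. Substituting $p\approx kdL$ into $L\gtrsim\sqrt{nd/p}$ would give only $L\gtrsim(n/k)^{1/3}$. But the detail gained between resolutions $1/r$ and $1/(2r)$ has amplitude $O(L/r)$, and we show that its correlation with the noise is smaller by the same factor. Summing over dyadic $r$, the network behaves as though it had
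$$\Big(\sum_{r=1,2,4,\dots}r^{-1}\sqrt{kdr}\Big)^2=O(kd)$$
parameters.

The logarithm comes from the degree of the polynomials, and the argument so far gives $\log d$. We reduce it by showing that harmonics of degree much larger than a power of $r(2+kd/n)$ are negligible at most sample points, for all networks simultaneously.

## 5 Theoretical results

### 5.1 Preliminaries

Throughout, $d\ge2$, $\mathbb S=\mathbb S^{d-1}$, $\mu$ is the uniform probability measure, and $\nabla$ is the spherical gradient. Lipschitz constants are taken on $\mathbb S$ for the Euclidean distance. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

*Spherical harmonics.* We use the following standard facts (see Dai and Xu, 2013). The space $L^2(\mu)$ is the orthogonal sum of spaces $\mathcal H_\ell$, $\ell\ge0$, which consist of the restrictions of homogeneous harmonic polynomials of degree $\ell$. Polynomials of degree at most $m$ restrict to $\mathcal H_0\oplus\dots\oplus\mathcal H_m$. The spherical Laplacian $\Delta$ acts on $\mathcal H_\ell$ as $-\ell(\ell+d-2)$. Writing $f_\ell$ for the component of a Lipschitz function $f$ in $\mathcal H_\ell$, we have
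$$\sum_\ell \ell(\ell+d-2)\int f_\ell^2\,d\mu=\int|\nabla f|^2d\mu\le\operatorname{Lip}(f)^2.\tag{1}$$

By the Funk–Hecke formula, an integral operator with a continuous kernel $K(\langle x,y\rangle)$ acts on each $\mathcal H_\ell$ as a scalar. In particular, such operators commute. Also, for $w\in\mathbb S$ and continuous $g$, the component of $g(\langle w,\cdot\rangle)$ in $\mathcal H_\ell$ is a multiple of $P_\ell(\langle w,\cdot\rangle)$. Here $P_\ell$ is the Gegenbauer polynomial (Chebyshev if $d=2$), which has degree $\ell$ and the parity of $\ell$.

**Definition 5.1.** An *averaging operator* is an operator $Tf(x)=\int K(\langle x,y\rangle)f(y)\,d\mu(y)$ with $K\ge0$ continuous and $T1=1$. It can be written as
$$Tf(x)=\mathbb E f(x\cos\Theta+v\sin\Theta),$$
where $v$ is a uniform unit vector orthogonal to $x$ and $\Theta\in[0,\pi]$ is an independent angle. We set $\operatorname{step}(T)=\mathbb E\Theta$.

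*Sign patterns.* If $J\ge p$, then $J$ real polynomials of degree at most $D$ in $p$ variables take at most $(4eDJ/p)^p$ sign vectors in $\{\pm1\}^J$ (Warren, 1968).

*Chaining.* For $u\in(\mathbb R^d)^n$, put $\|u\|_n^2=\frac1n\sum_i|u_i|^2$, and let $\mathcal N(U,\delta)$ be the covering number in this norm. Let $\gamma_1,\dots,\gamma_n$ be independent standard Gaussian vectors in $\mathbb R^d$. If $\|u\|_n\le1$ on $U$, Dudley's inequality (Vershynin, 2018, Theorem 8.1.3) gives
$$\mathbb E\sup_{u\in U}\sum_i\langle u_i,\gamma_i\rangle\le C\sqrt n\int_0^1\sqrt{\log\mathcal N(U,\delta)}\,d\delta.\tag{2}$$

### 5.2 Notation

The points $x_1,\dots,x_n$ are independent with law $\mu$. We write $q=2+kd/n$ and
$$\mathcal R_k=\Big\{x\mapsto\sum_{j=1}^kg_j(\langle w_j,x\rangle):\ w_j\in\mathbb S,\ g_j\in C([-1,1])\Big\},$$
$$\mathcal B_k=\Big\{f\in\mathcal R_k:\ \operatorname{Lip}(f)\le1,\ \int f\,d\mu=0\Big\}.$$
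Weight norms, biases and output coefficients can be absorbed into the $g_j$. So $\mathcal R_k$ contains every two-layer network of width $k$ with continuous activations.

For a family $\mathcal F$ of $C^1$ functions on $\mathbb S$, define its *gradient width*
$$\Gamma(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}\sum_{i=1}^n\langle\nabla h(x_i),\gamma_i\rangle,$$
where the $\gamma_i$ are independent of the $x_i$.

### 5.3 Rational Setting

We begin with finitely many parameters, of unrestricted size.

**Definition 5.2.** A set $V\subset(\mathbb R^d)^n$ is *$(p,D)$-rational* if it is contained in $\{(A_i(\theta)/B_i(\theta))_{i\le n}:\theta\in\mathbb R^p\}$, for polynomial maps $A_i:\mathbb R^p\to\mathbb R^d$ and $B_i:\mathbb R^p\to(0,\infty)$ of degree at most $D$.

Our approximations may fail badly at a few sample points, so we measure them by
$$\rho(u,v)=\frac1n\sum_i\min\{1,|u_i-v_i|\}.$$

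**Lemma 5.3.** *Let $0<\delta\le1$ and $p,D\ge1$, and let $V$ be $(p,D)$-rational. Suppose that every $u\in U\subset(\mathbb R^d)^n$ satisfies $\max_i|u_i|\le1$, and $\rho(u,v)\le\delta^2/60$ for some $v\in V$. Then*
$$\log\mathcal N(U,\delta)\le2p\log(400eD/\delta^2).$$

**Lemma 5.4.** *Let $T$ be an averaging operator, and let $\mathcal F$ be a family of $C^1$ functions with $|\nabla h|\le1$. For any fixed signs $\xi_1,\dots,\xi_n$,*
$$\mathbb E\sup_{h\in\mathcal F}\sum_i\xi_i\,(h-Th)(x_i)\le\frac{2\operatorname{step}(T)}{\sqrt d}\,\Gamma(\mathcal F).$$

The factor $d^{-1/2}$ is the usual gain from isoperimetry. The factor $\operatorname{step}(T)$ will discount the fine scales.

### 5.4 Main Result

**Theorem 5.5.** *Let $n,k\ge1$, $d\ge2$ and $0<\epsilon\le1$. Let $(x_i,y_i)_{i\le n}$ be i.i.d. in $\mathbb S\times[-1,1]$ with $x_i\sim\mu$, and put $\sigma^2=\mathbb E\operatorname{Var}(y_1\mid x_1)$. With probability at least $1-8e^{-n\epsilon^2/512}$, every $f\in\mathcal R_k$ satisfies*
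$$\frac1n\sum_i(f(x_i)-y_i)^2\le\sigma^2-\epsilon\quad\Longrightarrow\quad\operatorname{Lip}(f)\ge c\,\epsilon\sqrt{\frac{n}{k\log(2+kd/n)}}.$$

**Corollary 5.6.** *For the data of Conjecture 1.1, with probability at least $1-Ce^{-cn}$, every $f\in\mathcal R_k$ that fits the labels satisfies*
$$\operatorname{Lip}(f)\ge c\sqrt{\frac{n}{k\log(2+\min\{k,\,d,\,kd/n\})}}.$$

Both are derived in Appendix B from the following estimate.

**Theorem 5.7.** *For independent uniform signs $\xi_i$, independent of the $x_i$,*
$$\mathbb E\sup_{f\in\mathcal B_k}\sum_{i=1}^n\xi_if(x_i)\le C\sqrt{nk\log q}.$$

The proof uses three more lemmas. The first provides the scales.

**Lemma 5.8.** *There are averaging operators $T_r$, $r=1,2,\dots$, with $T_1f=\int f\,d\mu$, such that:*

1. *$\operatorname{step}(T_r)\le20/r$.*
2. *$T_r$ acts on $\mathcal H_\ell$ as a scalar $\tau_{r,\ell}$ with $|\tau_{r,\ell}|\le e^{-\ell/(2r^2)}$, and $\tau_{r,\ell}=0$ for $\ell>dr$.*
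3. *$\operatorname{Lip}(T_rf)\le\operatorname{Lip}(f)$ and $\|T_rf-f\|_\infty\le20\operatorname{Lip}(f)/r$.*

A network chosen after seeing the data can have harmonics that are far larger at the sample points than on average. The second lemma limits this effect.

**Lemma 5.9.** *For an integer $M\ge1$, let*
$$Z_M=\sup_{f\in\mathcal B_k}\frac1n\sum_{i=1}^n\log\Big(1+\sum_{\ell=1}^M|\nabla f_\ell(x_i)|\Big).$$
*Then $\mathbb EZ_M\le C(1+M/d)\sqrt{qM\log(2M)}$.*

At a typical sample point, the logarithm of the size of the harmonics near degree $M$ thus grows at most roughly like $\sqrt M$. The operator $T_r$ damps them exponentially in $M$. This allows truncation at a degree that depends on $d$ only through $q$, which gives the third lemma.

**Lemma 5.10.** *For every $r\ge1$, we have $\Gamma(T_r\mathcal B_k)\le C\sqrt{nkdr\log(qr)}$.*

*Proof of Theorem 5.7.* For $f\in\mathcal B_k$ we have $T_1f=0$. By Lemma 5.8, the series
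$$f=\sum_{r=1,2,4,\dots}(T_{2r}-T_r)f$$
converges uniformly. Since the operators commute,
$$T_{2r}-T_r=(I-T_r)T_{2r}-(I-T_{2r})T_r.$$
Condition on the signs. Apply Lemma 5.4 to the first term with $\mathcal F=T_{2r}\mathcal B_k$, and to the second with $\mathcal F=T_r\mathcal B_k$ and signs $-\xi_i$. With Lemma 5.10, this gives
$$\mathbb E\sup_{f\in\mathcal B_k}\sum_i\xi_i(T_{2r}-T_r)f(x_i)\le\frac{C}{r\sqrt d}\sqrt{nkdr\log(2qr)}=C\sqrt{\frac{nk\log(2qr)}{r}}.$$
As $q\ge2$, the sum over dyadic $r$ is at most $C\sqrt{nk\log q}$. ∎

### 5.5 Discussion

**Gaussian covariates.** Suppose that $x_i\sim N(0,I_d/d)$, that $k\ge n/d$, and that a network with Lipschitz constant $L$ on $\mathbb R^d$ fits random signs. With high probability $\frac1n\sum_i(|x_i|-1)^2\le C/d$. The mean squared error at the uniform points $x_i/|x_i|$ is then at most $CL^2/d$. So either $L\ge c\sqrt d\ge c\sqrt{n/k}$, or Theorem 5.5 applies with $\epsilon=1/2$. In both cases $L\ge c\sqrt{n/(k\log q)}$.

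**Gated units.** The theorems extend to the uniform closure of $\mathcal R_k$. If $f^{(m)}\in\mathcal R_k$ converges uniformly to $f$, then $T_rf^{(m)}\in\mathcal R_k$ converges to $T_rf$ in a finite-dimensional space of polynomials, hence in Lipschitz seminorm. Letting $r\to\infty$ shows that each centered 1-Lipschitz function in the closure of $\mathcal R_k$ lies in the closure of $\mathcal B_k$. A gated unit $(\langle v,x\rangle+a)\psi(\langle w,x\rangle+b)$ is a uniform limit of difference quotients of an antiderivative of $\psi$. Gated networks of width $k$ therefore obey the bounds for width $2k$.

**Limitations.** When $k$, $d$ and $kd/n$ all diverge, Corollary 5.6 falls short of Conjecture 1.1 by the square root of a logarithm. We have not removed this factor, and we know of no example that requires it. The proof uses rotation invariance, so it does not cover all isoperimetric distributions. It is also specific to one hidden layer, as the three-layer example of Bubeck and Sellke (2023) shows it must be.

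## Impact Statement

This work is theoretical. It indicates that, for shallow networks fitting noisy data, changing or learning the activation function offers little as a substitute for width when robustness is required.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 5.3

A *random test* consists of a uniform index $i\le n$ and an independent standard Gaussian $\zeta\in\mathbb R^{d+1}$. Its outcome on $u$ is the sign of $\langle\zeta,(1,u_i)\rangle$. The probability that it distinguishes $u$ from $u'$ is the pseudometric
$$\alpha(u,u')=\frac1{\pi n}\sum_i\angle\big((1,u_i),(1,u_i')\big).$$

Radial projection onto the unit sphere does not increase the length of a path outside the open unit ball. Hence $\angle((1,a),(1,b))\le\min\{\pi,|a-b|\}$, and so $\alpha\le\rho$. Conversely, if $|a|,|b|\le1$, then
$$\sin\angle\big((1,a),(1,b)\big)=\frac{|(1,a)\wedge(1,b)|}{|(1,a)|\,|(1,b)|}\ge\frac{|a-b|}2\ge\frac{|a-b|^2}4.$$
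Thus $\alpha(u,u')\ge\|u-u'\|_n^2/(4\pi)$ on $U$.

Let $u^1,\dots,u^N$ be a maximal $\delta$-separated subset of $U$, so that $\mathcal N(U,\delta)\le N$. Choose $v^a\in V$ with $\rho(u^a,v^a)\le\delta^2/60$. For $a\ne b$,
$$\alpha(v^a,v^b)\ge\frac{\delta^2}{4\pi}-\frac{\delta^2}{30}\ge\kappa:=\frac{\delta^2}{25}.$$
Draw $J=\max\{p,\lceil2\kappa^{-1}\log N\rceil\}$ independent tests. Almost surely all their outcomes on $v^1,\dots,v^N$ are nonzero. The probability that some pair is not distinguished is at most $\binom N2e^{-\kappa J}<1$. Fix tests with nonzero outcomes that distinguish every pair.

On the point with parameter $\theta$, the outcome of a test is the sign of $\langle\zeta,(B_i(\theta),A_i(\theta))\rangle$, because $B_i>0$. This is a polynomial of degree at most $D$. Put $s=(\log N)/p$. Since $J/p\le1+2s/\kappa$, Warren's bound yields
$$e^s\le4eD\Big(1+\frac{2s}\kappa\Big)\le\frac{16eD}\kappa\Big(1+\frac s2\Big)\le\frac{16eD}{\kappa}e^{s/2}.$$
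Therefore $s\le2\log(400eD/\delta^2)$. ∎

### A.2 Proof of Lemma 5.4

Given the $x_i$, draw independent uniform unit vectors $v_i\perp x_i$, and let $\Theta$ be an independent angle as in Definition 5.1. Put
$$x_i(s)=x_i\cos s+v_i\sin s,\qquad v_i(s)=-x_i\sin s+v_i\cos s.$$
The fundamental theorem of calculus gives
$$\sum_i\xi_i(h-Th)(x_i)=\mathbb E_{\Theta,v}\int_0^\Theta\sum_i\big\langle\nabla h(x_i(s)),-\xi_iv_i(s)\big\rangle\,ds.$$
The pairs $(x_i,v_i)$ are independent uniform orthonormal pairs. For each fixed $s$, so are the pairs $(x_i(s),-\xi_iv_i(s))$. Moving the supremum inside the expectation and the integral, we obtain
$$\mathbb E\sup_h\sum_i\xi_i(h-Th)(x_i)\le\mathbb E\Theta\cdot\mathbb E\sup_h\sum_i\langle\nabla h(x_i),v_i\rangle.$$

The component of $\gamma_i$ orthogonal to $x_i$ has the law of $R_iv_i$, where $R_i$ is an independent $\chi_{d-1}$ variable. Comparing the $\ell_2$ and $\ell_1$ norms shows $\mathbb ER_i\ge\sqrt{2(d-1)/\pi}\ge\sqrt d/2$. Jensen's inequality in the $R_i$ now gives
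$$\Gamma(\mathcal F)\ge\frac{\sqrt d}2\,\mathbb E\sup_h\sum_i\langle\nabla h(x_i),v_i\rangle.\qquad∎$$

### A.3 Proof of Lemma 5.8

The mean $T_1$ satisfies (1) and (2) of the lemma. Let $r\ge2$.

*The Jackson operator.* Let $S_r$ be the averaging operator whose kernel, at angle $\theta$, is proportional to
$$K(\theta)=\Big(\frac{\sin(r\theta/2)}{\sin(\theta/2)}\Big)^{2d}.$$
This is the $d$-th power of a Fejér kernel, so it is a polynomial in $\cos\theta$ of degree $d(r-1)$. Thus $S_r$ vanishes on $\mathcal H_\ell$ for $\ell>dr$. Its other multipliers lie in $[-1,1]$, since it contracts the supremum norm.

The angle of $S_r$ has density proportional to $K(\theta)\sin^{d-2}\theta$. On $(0,\pi/r]$ we have $K\ge(2r/\pi)^{2d}$ and $\sin\theta\ge2\theta/\pi$. Hence
$$\int_0^\pi K(\theta)\sin^{d-2}\theta\,d\theta\ge\frac{\pi}{4(d-1)}\Big(\frac8{\pi^2}\Big)^dr^{d+1}.$$
On $(0,\pi]$ we have $K\le(\pi/\theta)^{2d}$ and $\sin\theta\le\theta$. Hence
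$$\int_0^\pi\mathbf 1_{\{\theta>13/r\}}\,\theta K(\theta)\sin^{d-2}\theta\,d\theta\le\frac{\pi^{2d}}d\Big(\frac r{13}\Big)^d.$$
The ratio of the second bound to the first is at most $\frac4{\pi r}(\pi^4/104)^d\le2/r$. So $\operatorname{step}(S_r)\le15/r$.

*The heat operator.* For $t=1/(dr^2)$, the operator $e^{t\Delta}$ is an averaging operator with multipliers
$$e^{-t\ell(\ell+d-2)}\le e^{-\ell/(2r^2)}.$$
The multiplier for $\ell=1$ gives $\mathbb E\cos\Theta=e^{-t(d-1)}\ge1-r^{-2}$. Since $\theta^2\le\frac{\pi^2}2(1-\cos\theta)$ on $[0,\pi]$, its step is at most $3/r$.

*Conclusion.* Set $T_r=S_re^{t\Delta}$. Its kernel is continuous, nonnegative and orthogonally invariant, so it is an averaging operator. Under composition, multipliers multiply, and steps are subadditive by the triangle inequality. This proves the first two claims.

For the third, given $x,x'\in\mathbb S$, let $O$ be a rotation in a plane containing them with $Ox=x'$. Then $|Oy-y|\le|x-x'|$ for all $y\in\mathbb S$, and $T_rf(x')=T_r(f\circ O)(x)$. Thus $\operatorname{Lip}(T_rf)\le\operatorname{Lip}(f)$. Finally, $|T_rf-f|\le\operatorname{Lip}(f)\operatorname{step}(T_r)$ by Definition 5.1. ∎

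### A.4 Proof of Lemma 5.9

We dominate the harmonics by a polynomial whose logarithm is Lipschitz, and apply Lemmas 5.3 and 5.4 to that logarithm.

Let $f\in\mathcal B_k$. By the Funk–Hecke formula, the homogeneous harmonic extension of $f_\ell$ is
$$Y_\ell(x)=\sum_{j=1}^ka_{j\ell}\,|x|^\ell P_\ell\big(\langle w_j,x\rangle/|x|\big)\tag{3}$$
for some real numbers $a_{j\ell}$. By the parity of $P_\ell$, the right side is a polynomial in $x$ for all real $a_{j\ell}$ and all $w_j\in\mathbb R^d$. Its coefficients are polynomials of degree at most $\ell+1$ in these parameters.

Write $\partial^bY$ for the tensor of all ordered Euclidean partial derivatives of order $b$, and $|\partial^bY|$ for its Euclidean norm. Put $\lambda=M(2M+d)$ and
$$Q_f(x)=1+\sum_{\ell=1}^M\sum_{b\ge1}(2\lambda)^{1-b}\,|\partial^bY_\ell(x)|^2.$$
The inner sum is finite.

*The mean of $Q_f$.* For a homogeneous harmonic polynomial $Y$ of degree $m$, splitting the gradient into radial and tangential parts gives
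$$\int|\partial Y|^2d\mu=\big(m^2+m(m+d-2)\big)\int Y^2d\mu.$$
With (1), this shows $\sum_\ell\int|\partial Y_\ell|^2d\mu\le2$. Each partial derivative of $Y_\ell$ is homogeneous and harmonic of degree at most $M$, so the identity also gives
$$\int|\partial^{b+1}Y_\ell|^2d\mu\le\lambda\int|\partial^bY_\ell|^2d\mu.$$
Summing a geometric series, $\int Q_f\,d\mu\le5$. Hence $\int\log Q_f\,d\mu\le\log5$.

*The gradient of $Q_f$.* By Cauchy–Schwarz and a shift of the index $b$,
$$|\partial Q_f|\le2\sum_{\ell,b}(2\lambda)^{1-b}|\partial^bY_\ell|\,|\partial^{b+1}Y_\ell|\le2\sqrt{Q_f}\,\sqrt{2\lambda Q_f}=\sqrt{8\lambda}\,Q_f.$$
So every member of $\mathcal F=\{(8\lambda)^{-1/2}\log Q_f:f\in\mathcal B_k\}$ satisfies $|\nabla h|\le1$.

*The sample average.* By (3), $Q_f(x_i)$ and $\nabla Q_f(x_i)$ are polynomials of degree at most $2M+2$ in $k(d+M)$ parameters. Moreover $Q_f(x_i)\ge1$ for all values of these parameters. The set $\{(\nabla h(x_i))_i:h\in\mathcal F\}$ is therefore $(k(d+M),2M+2)$-rational. Lemma 5.3 with $V=U$, followed by (2), gives
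$$\Gamma(\mathcal F)\le C\sqrt{nk(d+M)\log(2M)}.$$
Apply Lemma 5.4 with $T=T_1$ and all signs positive:
$$\mathbb E\sup_{f\in\mathcal B_k}\frac1n\sum_i\log Q_f(x_i)\le\log5+C\sqrt{\frac{\lambda k(d+M)\log(2M)}{nd}}.$$
Since $\lambda(d+M)/d\le2Md(1+M/d)^2$, the right side is at most $C(1+M/d)\sqrt{qM\log(2M)}$.

Finally, $\sum_{\ell\le M}|\nabla f_\ell|\le\sqrt{MQ_f}$ on $\mathbb S$, so
$$\log\Big(1+\sum_{\ell\le M}|\nabla f_\ell|\Big)\le\log(2\sqrt M)+\tfrac12\log Q_f.$$
The lemma follows. ∎

### A.5 Proof of Lemma 5.10

We use the inequality
$$\min\{1,ze^{-A}\}\le\frac{\log(1+z)}A\qquad(z\ge0,\ A>0).\tag{4}$$
It is immediate for $z\ge e^A$. For $z\le e^A$, concavity gives $\log(1+z)\ge ze^{-A}\log(1+e^A)\ge Aze^{-A}$.

Let $\mathcal M$ be the set of powers of two $M$ with $1\le M<dr$, and put
$$Z=1+\sum_{M\in\mathcal M}M^{-3/4}Z_{2M}.$$
By Lemma 5.9,
$$\mathbb EZ\le1+Cr\sqrt q\sum_{M\in\mathcal M}M^{-1/4}\sqrt{\log(4M)}\le Cr\sqrt q.\tag{5}$$

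Fix $x_1,\dots,x_n$ and $\delta\in(0,1]$. Let $M_0$ be the least power of two with $M_0\ge(120r^2Z/\delta^2)^4$. For $f\in\mathcal B_k$, define
$$u_i^f=\nabla T_rf(x_i)=\sum_{\ell=1}^{dr}\tau_{r,\ell}\nabla f_\ell(x_i),\qquad v_i^f=\sum_{\ell=1}^{\min\{M_0,dr\}}\tau_{r,\ell}\nabla f_\ell(x_i).$$
By Lemma 5.8, $|u_i^f|\le1$. By (3), the set $V=\{v^f:f\in\mathcal B_k\}$ is $(2kdr,M_0+1)$-rational, with denominators equal to one. Its parameters are the $kd$ coordinates of the directions and at most $kdr$ coefficients $a_{j\ell}$.

Split the omitted degrees into blocks $(M,2M]$ with $M\in\mathcal M$ and $M\ge M_0$. Then
$$|u_i^f-v_i^f|\le\sum_{M\in\mathcal M,\ M\ge M_0}e^{-M/(2r^2)}\sum_{\ell=1}^{2M}|\nabla f_\ell(x_i)|.$$
The function $z\mapsto\min\{1,z\}$ is increasing and subadditive on $[0,\infty)$. Applying (4) to each block and averaging over $i$ gives
$$\rho(u^f,v^f)\le\sum_{M\in\mathcal M,\ M\ge M_0}\frac{2r^2}MZ_{2M}\le2r^2M_0^{-1/4}Z\le\frac{\delta^2}{60}.$$

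Lemma 5.3 therefore applies to $U=\{u^f:f\in\mathcal B_k\}$, and yields
$$\log\mathcal N(U,\delta)\le Ckdr\log(2rZ/\delta).$$
This holds for every $\delta\in(0,1]$. By (2),
$$\mathbb E_\gamma\sup_{u\in U}\sum_i\langle u_i,\gamma_i\rangle\le C\sqrt{nkdr\log(2rZ)}.$$
The right side is increasing and concave in $Z\ge1$. Taking the expectation over the $x_i$ and using (5), we obtain
$$\Gamma(T_r\mathcal B_k)\le C\sqrt{nkdr\log(Cr^2\sqrt q)}\le C\sqrt{nkdr\log(qr)}.\qquad∎$$

## B From Rademacher Complexity to Robustness

### B.1 Proof of Theorem 5.5

The reduction from a good fit to correlation with the noise follows Bubeck and Sellke (2023). We may assume $n\epsilon^2\ge1024$, since otherwise the claimed probability is negative. Let $L=c\epsilon\sqrt{n/(k\log q)}$, with $c$ chosen below.

Put $\eta(x)=\mathbb E[y_1\mid x_1=x]$ and $z_i=y_i-\eta(x_i)\in[-2,2]$. Let $\phi$ denote clipping to $[-1,1]$. Clipping can only reduce the squared error, so
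$$(y_i-f(x_i))^2\ge\big(z_i+\eta(x_i)-\phi(f(x_i))\big)^2\ge y_i^2-\eta(x_i)^2-2z_i\phi(f(x_i)).$$
The variables $y_i^2-\eta(x_i)^2$ lie in $[-1,1]$ and have mean $\sigma^2$. By Hoeffding's inequality, their average is at least $\sigma^2-\epsilon/2$, except with probability $e^{-n\epsilon^2/8}$. On this event, any $f\in\mathcal R_k$ with $\operatorname{Lip}(f)\le L$ and mean squared error at most $\sigma^2-\epsilon$ forces
$$\Xi:=\sup_{f\in\mathcal R_k,\ \operatorname{Lip}(f)\le L}\ \frac1n\sum_iz_i\,\phi(f(x_i))\ \ge\ \frac\epsilon4.$$

We bound $\mathbb E\Xi$. Since $|f-\int f\,d\mu|\le2L$, the function $\phi\circ f$ is the constant $\pm1$ when $|\int f\,d\mu|>1+2L$. So the supremum may be restricted to $f=b+Lh$ with $|b|\le1+2L$ and $h\in\mathcal B_k$.

Given the data, draw independent signs $\xi_i$ with means $z_i/2$. Given only the covariates, these signs are independent and uniform. Apply Jensen's inequality, then the contraction principle (Ledoux and Talagrand, 1991) to remove the 1-Lipschitz map $\phi$, and then Theorem 5.7:
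$$\mathbb E\Xi\le\frac2n\,\mathbb E\sup_{b,h}\sum_i\xi_i\big(b+Lh(x_i)\big)\le\frac{2(1+2L)}{\sqrt n}+CL\sqrt{\frac{k\log q}n}.$$
As $2/\sqrt n\le\epsilon/16$ and $k\log q\ge\log2$, this is at most $\epsilon/8$ for a small enough absolute constant $c$.

Replacing one sample changes $\Xi$ by at most $4/n$. McDiarmid's inequality gives $\mathbb P(\Xi\ge\epsilon/4)\le e^{-n\epsilon^2/512}$. Adding the two failure probabilities completes the proof. ∎

### B.2 Proof of Corollary 5.6

Except with probability $2e^{-n/8}$, the label average $\bar y$ satisfies $|\bar y|\le1/2$. We work on this event and distinguish three cases.

*Case $k\ge n$.* Both labels occur and the sphere has diameter $2$. Hence $\operatorname{Lip}(f)\ge1\ge\sqrt{n/k}$.

*Case $k<n\le d$.* We use the projection argument of Bubeck et al. (2021), adapted to the sphere. Let $\Pi$ be the orthogonal projection onto the span of the $w_j$. The function $f$ takes a constant value $b$ on the nonempty set $\mathbb S\cap\ker\Pi$. Each $x\in\mathbb S$ has squared distance $2-2\sqrt{1-|\Pi x|^2}\le2|\Pi x|^2$ from this set. Writing $X$ for the matrix with rows $x_i$, we get
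$$\frac{3n}4\le n(1-\bar y^2)\le\sum_i(y_i-b)^2\le2\operatorname{Lip}(f)^2\sum_i|\Pi x_i|^2\le2k\operatorname{Lip}(f)^2\|X\|_{\rm op}^2.$$
The vectors $\sqrt d\,x_i$ are independent, isotropic and subgaussian with an absolute constant. Since $n\le d$, we have $\|X\|_{\rm op}\le C$ except with probability $2e^{-d}\le2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1). Thus $\operatorname{Lip}(f)\ge c\sqrt{n/k}$.

*Case $k<n$ and $d<n$.* Here $\min\{k,d,kd/n\}=kd/n$, and the claim is Theorem 5.5 with $\sigma^2=\epsilon=1$. ∎
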